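# Data-Driven Dynamic Programming with Gaussian Mixtures: Exact Horizon Exponents, Spurious Growth, and Optimal Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-ratio reweighting solves a multistage stochastic program directly on $N$ observed trajectories, using weights from a fitted Gaussian mixture. We determine how many trajectories this scheme needs as the horizon $T$ grows. For every stationary Markov process whose consecutive pairs follow a Gaussian mixture, the answer is $N=T^{\sigma+o(1)}$, with an exponent $\sigma\ge2$ given by an explicit variational formula. Among mixtures with covariance eigenvalues in $[\alpha,\beta]$, the largest exponent is attained by a Gaussian autoregression and is asymptotic to $\sqrt{3\beta/(8\alpha)}$ as $\beta/\alpha\to\infty$. No single polynomial in $T$ therefore suffices, even for scalar Gaussian processes with known densities. In particular, the rate $\tilde O(T^{3/2}/\sqrt N)$ reported for the scheme fails at autocorrelation $0.96$. The cause is a spurious exponential growth of future costs, whose rate we identify. Finally, normalizing the weights gives the exponent $2$ for every mixture, and no nonnegative reweighting chosen independently of the costs does better.

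## 1. Introduction

Operators of energy storage, inventories, and portfolios make long sequences of decisions while weather, demand, and prices evolve. These quantities are persistent, so the latest observation is informative about the next one. When they form a Markov process $\tilde\xi_1,\dots,\tilde\xi_T$ in $\mathbb R^Q$, the planning problem is described by the recursion

$$
V_t(x_{t-1},\xi_t)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\ \ell_t(x_t,\xi_t)+\mathbb E\big[V_{t+1}(x_t,\tilde\xi_{t+1})\mid\tilde\xi_t=\xi_t\big],\qquad V_{T+1}=0. \tag{1}
$$

Usually the planner has only $N$ independent trajectories $(\xi_{1,n},\dots,\xi_{T,n})$, $n\in[N]$. Yoon et al. (2025) fit a Gaussian mixture (GM) density $\hat f$ to consecutive pairs. They replace the conditional expectation at a state $z$ by a weighted sum over the next-stage observations $y=\xi_{t+1,n}$, with weights

$$
w(z,y)=\frac{\hat f(z\mid y)}{N\hat f(z)}=\frac{\hat f(z,y)}{N\hat f(z)\hat f(y)}. \tag{2}
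$$

These weights have a closed form, and the resulting program has at most $NT$ nodes.

Two features of this scheme interact. The weights need not sum to one, and the same trajectories supply the nodes of every stage. A trajectory that is an outlier today tends to be an outlier tomorrow, and (2) gives the step between the two a large weight. For a standardized Gaussian process with autocorrelation $0.99$ and $N=1000$, a step from $3.6$ to $3.6$ receives weight about $4.5$. Such factors multiply along the trajectory and are applied to all later costs.

How many trajectories are needed before this stops affecting decisions? Our contributions answer this question.

1. **Exact horizon exponent.** For each stationary GM process we find the exponent $\sigma$ at which the scheme passes from failure to consistency. It depends on the component covariances, and not on the means or mixture weights.
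2. **Spurious growth.** When $\sigma>2$ and the horizon exceeds the threshold, the scheme values a sure unit payment at stage $T$ at $\exp(TN^{-1/\sigma+o(1)})$.
3. **Worst case over mixtures.** For a given condition number, a Gaussian autoregression has the largest exponent, whatever the dimension and number of components. This exponent grows like the square root of the condition number.
4. **Optimal reweighting.** Normalized weights have suboptimality $\tilde O(T/\sqrt N)$. Every nonnegative reweighting chosen independently of the costs fails when $T/\sqrt N\to\infty$.

### 1.1. Literature Review

**Data-driven multistage optimization.** Park et al. (2022) reweight observed trajectories by kernel regression and obtain the rate $\tilde O(T^{3/2}/N^{2/(Q+4)})$. Yoon et al. (2025, Theorem 5 and the discussion after it) report $\tilde O(T^{3/2}/\sqrt N)$ for the weights (2), which corresponds to the exponent $3$. We show that the true exponent can be smaller than $3$ or arbitrarily large.

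**Stochastic mesh methods.** With known densities, (2) is a stochastic mesh in the sense of Broadie and Glasserman (2004), whose work is the closest precedent for our negative results. They observed that marginal-density weights can make the variance grow exponentially with the number of stages, and introduced average-density weights to prevent this. A large variance does not show that a typical run fails, nor does it locate the joint threshold in $N$ and $T$.

Avramidis and Matzinger (2004) prove convergence for a fixed horizon. For optimal stopping with average-density weights, Belomestny et al. (2020) obtain an error of order $T/\sqrt N$ times a truncation factor. Belomestny et al. (2024) treat Markov decision processes with normalized weights. They obtain $T^2/\sqrt N$ on compact spaces with densities bounded below, and handle unbounded spaces by truncation. The benefit of normalization is thus known. To our knowledge, the exact exponent, the growth rate, and the matching lower bound are new.

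**Importance sampling and random products.** Chatterjee and Diaconis (2018) show that second moments can greatly overstate the sample size needed in importance sampling. Our path sums resemble product-form estimators (Kuntz et al. 2022), which use independent coordinates, and polymers on the complete graph (Comets et al. 2019), which use independent edge weights. Here the dependence between stages determines the answer. We borrow the counting of samples at each density level from the random energy model (Derrida 1981), and drift functions from Markov chain theory (Meyn and Tweedie 2009).

### 1.2. Paper Structure and Notation

Section 2 determines the horizon exponent. Section 3 treats normalized and general weights, and Section 4 concludes. Proofs are in the appendices.

**Notation.** We write $x_+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$. Limits are taken as $N\to\infty$ with $T=\lceil N^\tau\rceil$ for a fixed $\tau>0$. "With high probability" means with probability tending to one. Constants $c,C$ may depend on the process, the initial state, and all fixed parameters, but not on $N$.

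## 2. Dynamic Programming Using Observational Data

### 2.1. Multistage Stochastic Programming with Gaussian Mixtures

The only *node* of stage 1 is a fixed initial state $\xi_1$, called the *root*. The nodes of stage $t\ge2$ are $\xi_{t,1},\dots,\xi_{t,N}$. For a node $z$ of stage $t$, let

$$
Pg(z)=\mathbb E[g(\tilde\xi_{t+1})\mid\tilde\xi_t=z],\qquad \hat Pg(z)=\sum_{n\in[N]}w(z,\xi_{t+1,n})\,g(\xi_{t+1,n}).
$$

Replacing $P$ by $\hat P$ in (1) defines value functions $\hat V_t$ and a first-stage decision $\hat x_1$. Its suboptimality is

$$
\mathcal R=\ell_1(\hat x_1,\xi_1)+PV_2(\hat x_1,\cdot)(\xi_1)-V_1(x_0,\xi_1).
$$

We make the following assumptions.

**(A)** The trajectories are independent copies of a stationary Markov process. Its consecutive pairs have density $f(z,y)=\sum_{k\in[K]}p^k\mathcal N((z,y)\mid\mu^k,\Sigma^k)$, with $p^k>0$ and $\Sigma^k\succ0$.

**(B)** The feasible sets of stage $t$ are nonempty subsets of a set $\mathcal X_t\subset\mathbb R^d$ of diameter at most $\bar D$. The stage costs are bounded and all minima are attained. For $t\ge2$, $V_t(x,z)$ is measurable in $z$ and $L$-Lipschitz in $x\in\mathcal X_{t-1}$. The constants $d,L,\bar D\ge3$ are fixed.

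**(C)** The fitted densities are $K$-component mixtures, possibly one for each stage, chosen independently of the costs. With high probability, all their parameters are within $N^{-1/2}\log N$ of the true ones.

Assumption (B) is the Lipschitz and compactness condition of Yoon et al. (2025), with a common bounded decision set at each stage. Assumption (C) permits fitting on the same trajectories. It also permits $\hat f=f$, so our negative results are not caused by estimation error.

### 2.2. Approximation Quality

The tails of the pair density and of its marginal are governed by

$$
J_2(z,y)=\min_{k\in[K]}\tfrac12(z,y)^\top(\Sigma^k)^{-1}(z,y),\qquad J(z)=\min_yJ_2(z,y). \tag{3}
$$

For a finite sequence $u=(u_0,\dots,u_n)$ in $\mathbb R^Q$, define

$$
A(u)=J(u_0)+\sum_{t=0}^{n-1}\big[J_2(u_t,u_{t+1})-J(u_t)\big],\qquad B(u)=\sum_{t=0}^n\big(J(u_t)-1\big)_+. \tag{4}
$$

Taking the infimum over sequences of all lengths, with $\inf\emptyset=\infty$, set

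$$
\theta=\inf\{A(u)-1:\ B(u)>A(u)\},\qquad \sigma=\max\{2,1/\theta\}. \tag{5}
$$

Lemma 2 shows that $\theta>0$.

The idea behind (5) is as follows. A given trajectory follows the profile $u\sqrt{\log N}$ with probability about $N^{-A(u)}$, so one of the $N$ trajectories does so at rate $N^{1-A(u)}$ per stage. When this happens, the recursion sends weight about $N^{B(u)-A(u)}$ along the profile. Thus $N^{-\theta}$ is the frequency of the most common event that outweighs all ordinary paths combined.

**Theorem 1.** *Suppose that (A) and (C) hold.*

*(i) If $\tau<1/\sigma$, then for every $\eta>0$,*
$$\mathcal R\le TN^{-1/\sigma+\eta}$$
*with probability tending to one uniformly over all problems satisfying (B).*

*(ii) If $\tau>1/\sigma$, there is a sequence of multistage linear programs satisfying (B) for which $\mathcal R\ge1/4$ with high probability.*

Hence the scheme needs $N=T^{\sigma+o(1)}$ trajectories.

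When $\sigma>2$, it fails even on problems with deterministic costs. A *path* is a sequence of nodes from consecutive stages. Its *length* is its number of steps, and its *weight* is the product of the weights of these steps. Let $Z_T$ be the total weight of all paths from the root to stage $T$. This is the value that the scheme assigns to a sure unit payment at stage $T$.

**Theorem 2.** *Suppose that (A) and (C) hold, $\theta<1/2$, and $\tau>\theta$. For every $\eta>0$, with high probability,*
$$TN^{-\theta-\eta}\le\log Z_T\le TN^{-\theta+\eta}.$$

**Example 1.** A debt can be settled by paying $1$ now or $1/2$ at stage $T$. Formally, $x_1\in[0,1]$, $x_t=x_{t-1}$ for $t\ge2$, $\ell_1=1-x_1$, and $\ell_T=x_T/2$, with no other costs. The scheme minimizes $1-x_1+x_1Z_T/2$. Under the conditions of Theorem 2, it pays immediately with high probability, so $\mathcal R=1/2$.

**Remark 1.** Reusing trajectories is essential to this failure. If the nodes of different stages are drawn independently from the marginal distribution, Theorem 1(i) holds with $2$ in place of $\sigma$.

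### 2.3. The Worst Case over Gaussian Mixtures

Write $\Sigma^k$ in $Q\times Q$ blocks, and let

$$\rho=\max_k\big\|(\Sigma^k_{11})^{-1/2}\Sigma^k_{12}(\Sigma^k_{22})^{-1/2}\big\|<1$$

be the largest canonical correlation within a component. Let $\lambda_n=\lambda_n(\rho)$ be the largest eigenvalue of the matrix $(\rho^{|s-t|})_{s,t\in[n]}$, and put

$$
\bar\sigma(\rho)=\max\Big\{2,\ \max_{n\ge1}\frac{n}{n+1-\lambda_n(\rho)}-1\Big\}. \tag{6}
$$

**Theorem 3.** *Every process satisfying (A) has $\sigma\le\bar\sigma(\rho)$. Equality holds when the coordinates are independent stationary Gaussian first-order autoregressions with autocorrelation $\rho$. Moreover,*
$$\bar\sigma(\rho)\sim\frac12\sqrt{\frac3{1-\rho}}\qquad\text{as }\rho\uparrow1.$$
*Among mixtures with $\alpha I\preceq\Sigma^k\preceq\beta I$, the largest exponent is exactly $\bar\sigma\big(\frac{\beta-\alpha}{\beta+\alpha}\big)$ in every dimension. It is asymptotic to $\sqrt{3\beta/(8\alpha)}$ as $\beta/\alpha\to\infty$.*

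The proof also gives these values and bounds.

| $\rho$ | $\le0.87$ | $0.96$ | $0.99$ | $0.999$ |
|---|---|---|---|---|
| $\bar\sigma(\rho)$ | $2$ | $\ge3.35$ | $\ge7.67$ | $\ge26.3$ |

**Remark 2.** For a scalar autoregression with $\rho=0.96$ and $N\approx T^{3.2}$, we have $T^{3/2}/\sqrt N\to0$ polynomially fast, yet Example 1 has $\mathcal R=1/2$ with high probability. The rate reported by Yoon et al. (2025) therefore cannot hold in general. It treats a lower bound on the fitted marginal density as a constant, and its derivation adds stagewise errors as one would for weights summing to one. Our example does not apply to the normalized weights at which they center their robust model.

**Example 2.** If one component covariance dominates all others in the semidefinite order, that component alone determines $J_2$, and hence $\sigma$. An arbitrarily rare regime that is sufficiently volatile and persistent thus makes the exponent arbitrarily large.

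## 3. Optimal Reweighting

### 3.1. Normalization and Performance Guarantee

Consider the normalized weights

$$
\bar w(z,\xi_{t+1,n})=\frac{w(z,\xi_{t+1,n})}{\sum_{m\in[N]}w(z,\xi_{t+1,m})}. \tag{7}
$$

**Theorem 4.** *Suppose that (A) and (C) hold and $\tau<1/2$. The scheme with weights (7) satisfies*
$$\mathcal R\le CT\,\frac{\log^3N}{\sqrt N}$$
*with probability tending to one uniformly over all problems satisfying (B).*

This requires neither truncation of the data nor a lower bound on the density.

### 3.2. A Matching Lower Bound

A *reweighting rule* assigns a nonnegative weight to each pair of nodes in consecutive stages. The weights may be any measurable function of the data and may use the true distribution, but may not depend on the costs.

**Theorem 5.** *Suppose that (A) holds. For all $N\ge1$, $T\ge2$, and every reweighting rule, there is a multistage linear program satisfying (B) with*
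$$\mathbb P(\mathcal R\ge1/4)\ge1-\frac{14\sqrt N}{T-1}.$$

The program offers an almost fair bet at every stage. Optimizing against sampling noise creates an apparent profit of order $N^{-1/2}$ per stage, an instance of the optimizer's curse (Smith and Winkler 2006). Its costs oscillate rapidly in the uncertain parameter, as (B) allows.

## 4. Concluding Remarks

The likelihood-ratio recursion needs $T^{\sigma+o(1)}$ trajectories, where $\sigma$ is given by (5) and can be arbitrarily large for persistent processes. Dividing each row of weights by its sum gives the optimal exponent $2$ at negligible computational cost.

Our results concern a fixed process, so the constants depend on its dimension. We have not treated the boundary case $\tau=1/\sigma$ or nonstationary processes.

## Appendix A: Proofs of Section 2

Write $f(z)$ for the marginal density, and set

$$
\vartheta=\frac1\sigma,\quad \kappa=\frac{1-\rho}{1+\rho},\quad \delta=\frac{\log^3N}{\sqrt N},\quad r(z,y)=\frac{f(z,y)}{f(z)f(y)},\quad \Phi(z)=\Big(\frac{\sup_yf(y)}{f(z)}\Big)^{1/2}\ge1.
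$$

Comparing a mixture with its largest term gives

$$
|\log f(z,y)+J_2(z,y)|\le C(1+\|z\|+\|y\|),\qquad |\log f(z)+J(z)|\le C(1+\|z\|). \tag{8}
$$

Since both marginals equal $f$, the second estimate also holds for the function $y\mapsto\min_zJ_2(z,y)$. This function and $J$ are homogeneous of degree two, so they coincide. Also, $c\|z\|^2\le J(z)\le C\|z\|^2$.

We begin with three deterministic results.

**Lemma 1.** *For every $u=(u_0,\dots,u_n)$ and nonempty $S\subseteq\{0,\dots,n\}$, we have $\sum_{t\in S}J(u_t)\le\lambda_{|S|}A(u)$. In particular,*

$$
A(u)\ge\max_tJ(u_t),\qquad A(u)\ge\kappa\sum_tJ(u_t),\qquad J_2(z,y)\ge\frac{J(z)+J(y)}{1+\rho}. \tag{9}
$$

*Proof.* Let $j=\sqrt J$. Fix $k$, and put $z'=(2\Sigma_{11}^k)^{-1/2}z$ and $y'=(2\Sigma_{22}^k)^{-1/2}y$. Then $\|z'\|\ge j(z)$ and $\|y'\|\ge j(y)$. The $k$th quadratic form in (3) equals $v^\top M^{-1}v$, where $v=(z',y')$ and $M$ has identity diagonal blocks and off-diagonal blocks of norm at most $\rho$.

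Apply $v^\top M^{-1}v\ge2h^\top v-h^\top Mh$, where the two blocks of $h$ point along $z'$ and $y'$ and have norms $a,b\ge0$. Minimizing over $k$ gives

$$J_2(z,y)\ge2aj(z)+2bj(y)-a^2-b^2-2\rho ab.$$

With $a=(j(z)-\rho b)_+$, we obtain

$$J_2(z,y)-J(y)\ge(j(z)-\rho b)_+^2-(j(y)-b)_+^2$$

for $0\le b\le j(y)$. The inequality extends to $b>j(y)$ because its right side is nonincreasing there.

Given $c_0,\dots,c_n\ge0$, put $b_{n+1}=D_{n+1}=0$, $b_t=c_t+\rho b_{t+1}$, and $D_t=(j(u_t)-b_t)_+^2$. Write

$$A(u)=\sum_{t<n}\big[J_2(u_t,u_{t+1})-J(u_{t+1})\big]+J(u_n).$$

The $t$th term, including the last one, is at least

$$(j(u_t)-\rho b_{t+1})_+^2-D_{t+1}\ \ge\ 2c_tj(u_t)-c_t^2-2\rho c_tb_{t+1}+D_t-D_{t+1}.$$

Here we used $x_+^2\ge2cx-c^2+(x-c)_+^2$ for $c\ge0$. Summing gives

$$A(u)\ge2\sum_tc_tj(u_t)-\sum_{s,t}\rho^{|s-t|}c_sc_t.$$

The matrix $(\rho^{|s-t|})_{s,t\in S}$ is entrywise dominated by the matrix for $|S|$ consecutive indices. Choosing $c_t=j(u_t)/\lambda_{|S|}$ on $S$ and $c_t=0$ elsewhere proves the claim. Finally, (9) follows from $\lambda_1=1$, $\lambda_n\le1/\kappa$, and $\lambda_2=1+\rho$. ∎

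**Lemma 2.** *We have $\theta\ge\kappa$. Both $\psi_1(x)=\kappa x$ and $\psi_2(x)=\vartheta\min\{x/(1+\vartheta),1\}$ satisfy $\psi(B(u))\le(A(u)-1)_+$ for all $u$.*

*Proof.* If $A(u)\le1$, then $B(u)=0$ by (9). Suppose that $A(u)>1$. By (9), $(J(u_t)-1)_+\le J(u_t)(1-1/A(u))$, and summing gives $\kappa B(u)\le A(u)-1$. This also shows that $\theta\ge\kappa$.

For $\psi_2$, only the case $1<A(u)<1+\vartheta$ needs proof. The function

$$h(s)=\sum_t\big(sJ(u_t)/A(u)-1\big)_+$$

is convex and satisfies $h(1)=0$. It is the value of $B$ at the positive multiple of $u$ for which $A=s$. By (5), $h(s)\le s$ for $s<1+\theta$, and by continuity $h(1+\vartheta)\le1+\vartheta$. Convexity gives $B(u)=h(A(u))\le(A(u)-1)(1+\vartheta)/\vartheta$. ∎

**Lemma 3.** *There are constants $C,C_1\ge1$ such that $r(z,y)\le C\Phi(z)^2$ and $P\Phi\le\Phi/8+C_1$.*

*Proof.* The conditional density $f(z,y)/f(y)$ is a mixture of Gaussian densities with fixed covariances, so it is bounded. This gives the first claim. By (8) and (9),

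$$
\frac{f(z,y)}{f(z)}\Phi(y)\le\exp\Big(\frac\rho{1+\rho}J(z)-\Big(\frac1{1+\rho}-\frac12\Big)J(y)+C(1+\|z\|+\|y\|)\Big).
$$

Integrate over $y$. Since $\rho/(1+\rho)<1/2$, the function $P\Phi$ is locally bounded and $P\Phi(z)/\Phi(z)\to0$ as $\|z\|\to\infty$. ∎

**Proof of Theorem 3.** Suppose that $B(u)>A(u)$, and let $n$ be the number of indices with $J(u_t)>1$. Lemma 1 gives $A(u)<\lambda_nA(u)-n$. Hence

$$1+\theta\ge\inf_n\frac n{\lambda_n-1},$$

which implies $\sigma\le\bar\sigma(\rho)$.

For the standardized autoregression, $A$ is half the inverse-covariance quadratic form and $J(z)=\|z\|^2/2$. A top eigenvector on $n$ stages has $\sum_tJ(u_t)=\lambda_nA(u)$. Any multiple of it with $A(u)>n/(\lambda_n-1)$ satisfies $B(u)\ge\lambda_nA(u)-n>A(u)$. This proves equality.

Next, we claim that

$$
\frac{(n^2-1)(1-\rho^{2n})}{6n}\le n-\lambda_n\le\frac{(1-\rho)(n^2-1)}3. \tag{10}
$$

For the upper bound, use the constant test vector, $1-\rho^i\le i(1-\rho)$, and $\sum_{s,t}|s-t|=n(n^2-1)/3$. For the lower bound, use

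$$\lambda_n\le\frac n2+\frac{\lambda_n^2}{2n}\le\frac n2+\frac1{2n}\sum_{s,t}\rho^{2|s-t|}$$

together with $1-\rho^{2i}\ge(i/n)(1-\rho^{2n})$ for $0\le i\le n$.

As $\rho\uparrow1$, the upper bound in (10) gives

$$\min_n\frac{n+1-\lambda_n}n\le(2+o(1))\sqrt{\frac{1-\rho}3}.$$

By the lower bound, a minimizing $n$ must satisfy $n\to\infty$ and $n(1-\rho)\to0$. The minimum is then at least $(1-o(1))\big(1/n+n(1-\rho)/3\big)$, which gives the matching estimate.

Suppose that $\alpha I\preceq\Sigma^k\preceq\beta I$. Let $p$ and $q$ be supported on different blocks, with $p^\top\Sigma^kp=q^\top\Sigma^kq=1$, and put $s=p^\top\Sigma^kq$. Since $\|p+q\|=\|p-q\|$, we have $(1+s)/(1-s)\le\beta/\alpha$. Thus $\rho\le(\beta-\alpha)/(\beta+\alpha)$, which is Wielandt's inequality. The autoregression with this autocorrelation and variance $(\alpha+\beta)/2$ has pair covariance eigenvalues $\alpha$ and $\beta$. Since $\bar\sigma$ is nondecreasing, the last claims follow.

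The lower bounds in the table follow from (10) with $n=9,17,55$. For $\rho\le0.87$, bounding row sums gives $\lambda_n\le1+\frac23(n-1)+2\sum_{i\ge1}(\rho^i-\frac23)_+\le1+\frac23n$, so $\bar\sigma(\rho)=2$. ∎

The proofs of Theorems 1 and 2 need some preparation.

**Centering the costs.** Fix points $\bar x_t\in\mathcal X_t$. Let $c_t(z)=V_t(\bar x_{t-1},z)$ for $2\le t\le T$, and let $c_1=c_{T+1}=0$. Replacing $\ell_t$ by $\ell_t-c_t+Pc_{t+1}$ changes $V_t$ to $V_t-c_t$. For any weights, it changes $\hat V_t$ by a function of the node alone. Decisions and suboptimality are unaffected, so we may assume that $|V_t|\le L\bar D$ for $t\ge2$.

**Scaling.** Choose $C_0$ so that, with high probability, all observations lie in the ball $\mathcal D$ of radius $C_0\sqrt{\log N}$ about the origin. Call this event $\Omega_0$. For $z,z'\in\mathcal D$, write $u=z/\sqrt{\log N}$ and $u'=z'/\sqrt{\log N}$. By (8),

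$$f(z)=N^{-J(u)+o(1)},\qquad f(z,z')=N^{-J_2(u,u')+o(1)}.$$

All $o(1)$ terms are deterministic and uniform over nodes and stages, and $N$ is always taken sufficiently large.

For a window $W$ of consecutive stages, define

$$b_W=\sum_{t\in W}\max_{n\in[N]}\big(J(u_{t,n})-1\big)_+,\qquad u_{t,n}=\xi_{t,n}/\sqrt{\log N}.$$

**Lemma 4.** *For fixed $H$, $|W|\le H$, and $\psi\in\{\psi_1,\psi_2\}$, we have $\mathbb E[N^{\psi(b_W)}\mathbf 1_{\Omega_0}]\le N^{o(1)}$.*

*Proof.* Let $u^{(n)}=(u_{t,n})_{t\in W}$. For each positive maximum in $b_W$, select a trajectory attaining it, and let $I$ be the set selected. Then $|I|\le H$, $b_W\le\sum_{n\in I}B(u^{(n)})$, and $A(u^{(n)})>1$ for $n\in I$. Since $\psi$ is nondecreasing and subadditive, Lemma 2 gives

$$N^{\psi(b_W)}\le\prod_{n\in I}N^{A(u^{(n)})-1}\le\sum_{I'\subseteq[N],\,|I'|\le H}\ \prod_{n\in I'}N^{A(u^{(n)})-1}.$$

On $\mathcal D^{|W|}$, a trajectory segment has density $N^{-A(u)+o(1)}$, and this set has volume $N^{o(1)}$. Each factor, restricted to this set, therefore has expectation at most $N^{-1+o(1)}$. The trajectories are independent, and there are at most $N^h$ sets of size $h$. ∎

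Fix $\epsilon\in(0,1/2)$, and put $b_0=(\tau+1)/\kappa$ and $H=\lceil32b_0/(\kappa\epsilon)\rceil$. Call a node *regular* if $\Phi\le1/\delta$, and *central* if $\Phi\le N^{\epsilon/2}$. Since $\Phi(z)^2=N^{J(u)+o(1)}$, these thresholds correspond to $J(u)=1+o(1)$ and $J(u)=\epsilon+o(1)$. The root is central, and central nodes are regular.

**Lemma 5.** *There is an event $\Omega\subseteq\Omega_0$, with probability tending to one uniformly over problems satisfying (B), on which the following hold.*

*(a) Every weight satisfies $w(z,y)=(1+O(\delta/\log N))\,r(z,y)/N$.*

*(b) At each regular node $z$ of a stage $t<T$, we have $|\hat Pg(z)-Pg(z)|\le\delta\Phi(z)/8$ for $g=1$, for $g=\min\{\delta\Phi,1\}$, and for all $g=V_{t+1}(x,\cdot)/(L\bar D)$ with $x\in\mathcal X_t$. The same holds for the weights (7).*

*(c) At every stage, $\sum_{n}N^{-(1-J(u_{t,n}))_+}\le N^{o(1)}$.*

*(d) For every window with $|W|\le H$, we have $b_W\le b_0$.*

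*Proof.* (a) By (C), estimation changes the logarithm of each weighted component density, joint or marginal, by $O(N^{-1/2}\log^2N)$ at arguments in $\mathcal D$.

(b) Fix $g$ with $|g|\le1$. Condition on the trajectory containing $z$, unless $z$ is the root. The other next-stage observations $Y$ are independent with density $f$. They satisfy $\mathbb E[r(z,Y)g(Y)]=Pg(z)$, and both $r(z,Y)$ and $\mathbb E\,r(z,Y)^2$ are at most $C\Phi(z)^2$. The excluded trajectory contributes at most $C\Phi(z)^2/N$.

By Bernstein's inequality, the error with weights $r/N$ is at most

$$C\Big(\Phi(z)\sqrt{\frac{\log N}N}+\frac{\Phi(z)^2\log N}N\Big),$$

except with probability $N^{-C'}$, where $C'$ can be made arbitrarily large by increasing $C$. Take a union bound over the nodes, the first two functions, and a $1/N$-net of $\mathcal X_t$.

For regular $z$, this estimate, part (a), and Lipschitz continuity give an error $O(\delta\Phi(z)/\log N)$ for all the listed functions. In particular, the row sum is $1+O(\delta\Phi(z)/\log N)$, so normalization preserves this order.

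(c) Restricted to $\mathcal D$, the summands are independent, lie in $[0,1]$, and have mean at most $\int_{\mathcal D}N^{J(u)-1}f(z)\,dz=N^{-1+o(1)}$. Apply a Chernoff bound and a union bound over stages.

(d) By Lemma 4 with $\psi_1$, the probability that $\Omega_0$ holds and $b_W>b_0$ is at most $N^{-\tau-1+o(1)}$. There are at most $HT$ windows. ∎

A path is *regular* if all its nodes are regular. For a fixed starting node $z$, let $m_l$ be the total weight of the regular paths of length $l$. Let $\phi_l$ be the same sum with each weight multiplied by the value of $\Phi$ at the last node.

**Lemma 6.** *On $\Omega$, for either (2) or (7) and every central $z$, we have $m_l\le2e^{C\delta l}$. If $l\le c/\delta$, then*
$$m_l\le2,\qquad\sum_{i\le l}\phi_i\le C(\Phi(z)+l),$$
*and the regular paths of length $l$ from $z$ that end at central nodes have total weight at least $1/4$.*

*Proof.* At regular nodes, Lemmas 3 and 5(b) give $\hat P\min\{\delta\Phi,1\}\le\delta(\Phi/4+C_1)$. The function $\min\{\delta\Phi,1\}$ equals $\delta\Phi$ at regular nodes and $1$ elsewhere. Together with the bound on row sums, this yields

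$$\phi_{l+1}\le\phi_l/4+C_1m_l,\qquad|m_{l+1}-m_l|\le C_2\delta\phi_l.$$

Consequently, $m_l+2C_2\delta\phi_l$ grows by a factor of at most $1+2C_1C_2\delta$ per step. Its initial value is $1+o(1)$, which proves the first claim.

For $l\le1/(16C_1C_2\delta)$, induction gives

$$\phi_l\le4^{-l}\Phi(z)+2C_1,\qquad|m_l-1|\le C_2\delta\big(2\Phi(z)+2C_1l\big)\le1/4.$$

For $l\ge1$, the weight ending at noncentral nodes is at most $\phi_lN^{-\epsilon/2}\le1/4+o(1)$. The case $l=0$ is trivial. ∎

An *excursion* is a path that starts at a central node, contains an irregular node, and has no central node strictly between its first and last nodes. Let $X_t$ be the maximum, over central nodes $z$ of stage $t$, of the total weight under (2) of all excursions from $z$. Set $X_t=0$ if there is no such node.

**Lemma 7.** *(a) On $\Omega$ we have $X_t\le N^C$, and $\mathbb E[\min\{X_t,1\}\mathbf 1_\Omega]\le N^{-\vartheta+2\epsilon}$.*

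*(b) On $\Omega$, the excursions from a given central node whose only irregular node is the last have total weight at most $N^{-1+2\epsilon}$ under (7).*

*Proof.* By Lemma 5(a), a step has weight $N^{J(u)+J(u')-J_2(u,u')-1+o(1)}$. A path from a central node with scaled values $u=(u_0,\dots,u_n)$ therefore has weight

$$
N^{J(u_0)+B(u)-A(u)+n\,o(1)}\prod_{i=1}^nN^{-(1-J(u_i))_+}. \tag{11}
$$

By Lemma 5(c), any family of paths of length $n$ from that node has total weight at most

$$
N^{\epsilon+\max(B-A)+n\,o(1)}, \tag{12}
$$

where the maximum is over the family and the $o(1)$ does not depend on $n$.

Consider first an excursion with $n\ge H$. Its $n-1$ interior nodes have $J\ge\epsilon/2$, so (9) gives $A\ge\kappa\epsilon n/4$. Lemma 5(d) gives $B\le2nb_0/H\le\kappa\epsilon n/16$. Since $\kappa\epsilon H/8\ge4$, these excursions have total weight at most

$$\sum_{n\ge H}N^{1-\kappa\epsilon n/8}\le N^{-2}.$$

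Now let $n<H$, and let $W$ consist of the next $H$ stages after $t$, truncated at $T$. Then $B\le b_W\le b_0$, which proves $X_t\le N^C$. The irregular node forces $A\ge1-o(1)$, so Lemma 2 gives $A\ge1+\psi_2(B)-o(1)$. If $b_W\le1+\vartheta$, it follows that

$$B-A\le\frac{b_W}{1+\vartheta}-1+o(1)\le\psi_2(b_W)-\vartheta+o(1).$$

If $b_W>1+\vartheta$, then $\psi_2(b_W)=\vartheta$. In both cases,

$$\min\{X_t,1\}\le N^{-2}+N^{\epsilon-\vartheta+\psi_2(b_W)+o(1)},$$

and Lemma 4 proves (a).

For (b), every step leaves a regular node, where $\bar w\le2w$. Hence (12) and the bound for $n\ge H$ remain valid. For $n<H$, we have $B\le(J(u_n)-1)_++o(1)$ and $A\ge J(u_n)\ge1-o(1)$. Thus $B-A\le-1+o(1)$. ∎

By Lemma 7(a) and Markov's inequality, with high probability $\Omega$ holds and

$$
\sum_t\min\{X_t,1\}\le TN^{-\vartheta+3\epsilon}. \tag{13}
$$

**Proof of Theorem 2.** Here $\vartheta=\theta$. We may assume that $\eta<\min\{\tau,1/2\}-\theta$.

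*Upper bound.* Cut a path from the root at its central nodes. The pieces containing an irregular node are excursions. The remaining pieces merge into regular paths that start at central nodes. Summing over the possible sets of starting stages of the excursions and using Lemma 6, we obtain

$$Z_T\le2e^{C\delta T}\prod_t(1+2X_t).$$

Since $X_t\le N^C$, we have $\log(1+2X_t)\le C\log N\cdot\min\{X_t,1\}$. The bound follows from (13) with $\epsilon<\eta/4$.

*Lower bound.* Choose a sequence $v$ with $A(v)<\min\{B(v),1+\theta+\eta\}$. We first arrange that it begins and ends at zero.

If $z$ is its last entry, append a point $y$ with $J_2(z,y)=J(z)$. This leaves $A$ unchanged and does not decrease $B$. When this step is repeated, (9) forces the appended points to tend to zero. We can therefore end the sequence at zero with an arbitrarily small increase in $A$. The same argument works backward because $J(y)=\min_zJ_2(z,y)$. We may thus assume that

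$$v=(v_0,\dots,v_n),\qquad v_0=v_n=0,\qquad A(v)<1+\theta+\eta,\qquad G:=B(v)-A(v)>0.$$

For $i\in[n]$, let $U_i$ be the unit ball about $v_i\sqrt{\log N}$, enlarging $C_0$ so that these balls lie in $\mathcal D$. Divide the horizon into blocks of $n$ steps. Call a block starting at stage $t$ *successful* if some trajectory lies in $U_i$ at stage $t+i$ for every $i\in[n]$.

To count successful blocks, fix a ball $U_0$ of stationary probability at least $3/4$. With high probability, at least half of the trajectories lie in $U_0$ at every stage. Given the past, a trajectory in $U_0$ passes through $U_1,\dots,U_n$ with probability $N^{-A(v)+o(1)}\ge N^{-1-\theta-\eta}$, independently of the others.

Therefore the event that a block is successful or starts with fewer than $N/2$ trajectories in $U_0$ has conditional probability at least $N^{-\theta-\eta}/4$. The number of such blocks stochastically dominates a binomial variable whose mean tends to infinity. With high probability, the number $M$ of successful blocks thus satisfies

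$$M\ge cTN^{-\theta-\eta}.$$

Next we bound the gain in a successful block. If $J(v_i)<1$, a Chernoff bound shows that, with high probability, $U_i$ contains at least $N^{1-J(v_i)-o(1)}$ observations at every stage. If $J(v_i)\ge1$, the successful trajectory supplies one. So in a successful block, $U_i$ contains at least $N^{(1-J(v_i))_+-o(1)}$ nodes of stage $t+i$ for every $i$.

A central node has $\|u_0\|\le C\sqrt\epsilon$. Choose $\epsilon$ small. By (11) and the continuity of $A$ and $B$, the paths through $U_1,\dots,U_n$ from any central node at the start of the block have total weight at least $N^{G/2}$. They end at central nodes because $v_n=0$.

Divide the steps outside successful blocks into at most $M+1+C\delta T$ stretches of length at most $c/\delta$. By Lemma 6, each stretch retains at least a quarter of the weight on central nodes. Hence

$$\log Z_T\ge\tfrac12MG\log N-(M+1+C\delta T)\log4\ge TN^{-\theta-\eta},$$

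where the last step uses $\theta+\eta<\min\{\tau,1/2\}$. ∎

**Proof of Theorem 1.** (i) At a node $z$ of a stage $t<T$, define

$$
e(z)=\sup_{x\in\mathcal X_t}\big|(\hat P-P)V_{t+1}(x,\cdot)(z)\big|,\qquad
\mathcal E(z)=\sup_{x\in\mathcal X_t}\big|\hat P\hat V_{t+1}(x,\cdot)(z)-PV_{t+1}(x,\cdot)(z)\big|.
$$

Set both to zero at stage $T$. Since $|\hat V_t(x,z)-V_t(x,z)|\le\mathcal E(z)$, we have

$$
\mathcal E\le e+\hat P\mathcal E,\qquad\mathcal R\le2\mathcal E(\xi_1). \tag{14}
$$

By Lemma 5(b), $e\le C\delta\Phi$ at regular nodes. At every node before stage $T$, $e\le L\bar D(1+\hat P1)$.

Choose $\epsilon$ with $4\epsilon<\min\{\eta,\vartheta-\tau\}$, and work on $\Omega$ intersected with the event (13). The right side of (13) tends to zero, so all $X_t<1$ and

$$\Gamma:=2\sum_tX_t\le2TN^{-\vartheta+3\epsilon}=o(1).$$

Let $\mathcal E^*$ be the maximum of $\mathcal E$ over all central nodes. Iterate (14) from a central node, stopping each path at the first central node that follows an irregular node. Every path that arises is either regular, or a regular path followed by an excursion. By Lemma 6, paths of the second kind have total weight at most $\Gamma$. There are three contributions.

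- Regular paths contribute their weights times $e$. By Lemma 6, the total is at most $C\delta(N^{\epsilon/2}+T)$.
- Unstopped paths of the second kind also contribute their weights times $e$. The total is at most $2L\bar D\,\Gamma$, because their one-step extensions are again of the second kind.
- Stopped paths contribute at most $\Gamma\mathcal E^*$.

Thus $(1-\Gamma)\mathcal E^*\le C\delta(N^{\epsilon/2}+T)+2L\bar D\,\Gamma$. Since $\vartheta\le1/2$, this gives $\mathcal R\le TN^{-\vartheta+\eta}$.

(ii) If $\theta<1/2$, apply Theorem 2 and Example 1. Otherwise $\tau>1/2$, and Theorem 5 applies. Its proof below does not use Theorem 1. ∎

**Proof of Remark 1.** For a sequence with one entry, $B=(A-1)_+$. The proof of Lemma 4 therefore applies to a single stage with $\psi(x)=x$. Independence across stages then gives $\mathbb E[N^{b_W}\mathbf 1_{\Omega_0}]\le N^{o(1)}$, so Lemmas 5 and 6 remain valid. Short excursions satisfy $B-A\le b_W-1+o(1)$. Hence Lemma 7(a), and with it the proof of Theorem 1(i), holds with $\vartheta=1/2$. ∎

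## Appendix B: Proofs of Section 3

**Proof of Theorem 4.** Work on $\Omega$ with $2\epsilon<1/2-\tau$. The weights (7) sum to one, so $e\le2L\bar D$, and (14) gives $\mathcal E\le2L\bar DT$ at every node.

Iterate (14) from the root, stopping at the first irregular node. By Lemmas 6 and 7(b), the stopped paths have total weight at most $2TN^{-1+2\epsilon}$. All other paths are regular. Therefore

$$\mathcal R\le C\delta\big(\Phi(\xi_1)+T\big)+CT^2N^{-1+2\epsilon}\le C\delta T.\qquad∎$$

**Proof of Theorem 5.** Let $g(z)=2\{\omega z^{(1)}\}-1$, where $z^{(1)}$ is the first coordinate and braces denote the fractional part. The conditional density of the next first coordinate is a mixture of Gaussians with fixed variances, so its derivative has uniformly bounded $L^1$ norm. Integration by parts gives $\|Pg\|_\infty\le C/\omega$.

The decision is $x_t=(o_t,y_t,y_t')\in[0,1]\times[-1,1]^2$. Here $o_t$ is a participation level, $y_t$ is a new bet, and $y'_t$ records the previous bet. We impose $|y_t|\le o_t$, together with $o_t=o_{t-1}$ and $y_t'=y_{t-1}$ for $t\ge2$. The costs are

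$$\ell_1=\frac{1-o_1}2,\qquad\ell_t=\frac{o_t}{T-1}+y_t'\,g(\xi_t)\quad(t\ge2).$$

Take $\omega$ so large that $T\|Pg\|_\infty\le1/4$. Backward induction gives $V_t(x_{t-1},z)=y_{t-1}g(z)+o_{t-1}h_t(z)$ with $|h_t|\le2$, so (B) holds. Choosing $o_1=0$ costs $1/2$, whereas any policy with $o_1=1$ has expected cost at least $3/4$. It therefore suffices to show that the scheme chooses $o_1=1$.

Let $\nu(z)$ be the total weight of the paths from the root to $z$, and let $s(z)=\hat P1(z)$. The same induction shows that the scheme minimizes $(1-o_1)/2+o_1\hat h$, where

$$\hat h=\sum_z\nu(z)\Big(\frac{s(z)}{T-1}-|\hat Pg(z)|\Big)$$

and the sum runs over the nodes of stages $1,\dots,T-1$. It chooses $o_1=1$ whenever $\hat h<1/2$.

Keep $N$ and $T$ fixed and let $\omega\to\infty$. The data have a joint density, and the array $\mathbf w$ of weights does not depend on $\omega$. For every bounded measurable $F$ and nonzero integer array $(k_{t,n})$, the Riemann–Lebesgue lemma gives

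$$\mathbb E\Big[F(\mathbf w)\exp\Big(2\pi i\omega\sum_{t,n}k_{t,n}\xi_{t,n}^{(1)}\Big)\Big]\to0.$$

Hence, jointly with $\mathbf w$, the values $g(\xi_{t,n})$ converge in distribution to independent uniform variables on $[-1,1]$ that are independent of $\mathbf w$.

In this limit, condition on $\mathbf w$. If $s(z)>0$, then $\hat Pg(z)$ has a log-concave density, and its variance is at least $s(z)^2/(3N)$ by the Cauchy–Schwarz inequality. A univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). Thus

$$\mathbb P\Big(|\hat Pg(z)|\le\frac{2s(z)}{T-1}\ \Big|\ \mathbf w\Big)\le\frac{4\sqrt{3N}}{T-1}.$$

By Markov's inequality, with probability at least $1-8\sqrt{3N}/(T-1)$, the nodes at which this event occurs account for at most half of $\sum_z\nu(z)s(z)$. In that case $\hat h\le0$.

Finally, $\hat h$ is a continuous function of the weights and the values of $g$, and $8\sqrt3<14$. By the portmanteau theorem, a sufficiently large finite $\omega$ gives $\mathbb P(\hat h<1/2)\ge1-14\sqrt N/(T-1)$. ∎
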